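# Which Hierarchical Clusterings of Measures Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axioms for the hierarchical clustering of probability measures leave a large freedom of choice. We show that most of it disappears if the clustering has to be recoverable from samples of every distribution. We consider local and monotone clustering rules, and ask only that some algorithm can eventually tell, from data of finite precision, which of two points merges first with a third. If clusters are connected sets in a compact space, the learnable rules correspond bijectively to the length metrics, and each is the large sample limit of single linkage. If clusters are separated by a fixed distance, every learnable rule is density based for some reference measure. Neither the length metric nor the reference measure is assumed: both are extracted from the rule. On $\mathbb R^d$, invariance under isometries leaves exactly one rule in each case, up to a constant factor. We also prove a strong law for single linkage that holds for every probability measure on a complete separable metric space.

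## 1 Introduction

A clustering algorithm can only be called consistent once the clusters of the underlying distribution have been defined. The usual definition takes the components of density level sets. It needs a density, and it is not evident why it should be preferred to others.

Thomann, Steinwart, and Schmid (2015) therefore proposed an axiomatic definition. One chooses elementary measures that count as single clusters, together with a separation relation. Additivity and continuity then determine the clustering of many other measures. No metric is needed, and singular measures are allowed. The purpose is to provide a ground truth against which algorithms can be judged. However, each choice of elementary measures gives another ground truth, and the theory does not say whether any of them can be estimated. We thus ask:

*Which clusterings of measures can be learned from data without assumptions on the distribution? How many are there, and which algorithms learn them?*

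We answer these questions for local and monotone rules and for the two main separation relations of that paper. For disjointness, Theorem 6 shows that learnability forces a metric into existence and that the rule is the limit of single linkage in this metric. For separation by a distance $\tau>0$, Theorem 7 shows that it forces a reference measure into existence and that the rule is density based. Theorem 4 identifies the limit of single linkage for arbitrary measures.

### 1.1 Related Work

Most axiomatic results concern finite data. Kleinberg (2002) proved an impossibility theorem, while Jardine and Sibson (1971) and Carlsson and Mémoli (2010) characterized single linkage. Kuroda et al. (2026) showed that hierarchical versions of Kleinberg's axioms have uncountably many solutions. For populations, Thomann et al. (2015) and Arias-Castro and Coda (2025) prescribe the clusters of simple measures or densities and extend by continuity. None of these works uses statistical consistency as an axiom.

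Hartigan (1981) showed that single linkage is consistent for the density cluster tree on the line but not in higher dimensions; see also Penrose (1995). Consistent estimators under regularity assumptions are studied by Chaudhuri et al. (2014), Eldridge et al. (2015), and Steinwart (2015). Rinaldo and Wasserman (2010) and Chen (2019) treat certain singular measures. These works fix a target and restrict the distribution. We admit all distributions and determine the possible targets.

The limit of single linkage found by Carlsson and Mémoli (2010) depends only on the support. Exact limits for the longest edge of the minimal spanning tree are known for regular densities (Penrose, 1999; Appel and Russo, 2002; Penrose et al., 2024). Its order of magnitude is known for measures with uniform volume growth (Kozma et al., 2010). Theorem 4 gives the exact limit at the scale $\log n/n$, for all merge heights and all measures.

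Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). We model finite precision by open decision regions, following Genin and Kelly (2017) and Boeken et al. (2026). Our Lemma 13 is a variant of Gołąb's semicontinuity theorem for length (Ambrosio and Tilli, 2004, Chapter 4).

### 1.2 Spirit of the Approach

Every rule determines two quantities: the least mass $\rho(x,y)$ that puts $x$ and $y$ into one cluster, and the largest mass $\mu(B)$ that a set $B$ can hold without any cluster forming.

Suppose that clusters are connected. A connection can be cut by removing arbitrarily little mass. If $\rho$ vanishes, it can also be created with arbitrarily little mass. A sample of given size detects neither change, so by alternating the two we make every algorithm oscillate. Hence $\rho$ is a metric. By locality, each part of a connection must then pay for its own length, and so a cluster contains an arc whose length measure is dominated by the distribution. A second oscillation argument shows that every such arc is a connection.

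If clusters are $\tau$-separated, small gaps are harmless, and the only question is where clusters are present. A dual argument shows that they are present where the distribution exceeds $\mu$.

## 2 Local Clustering

We treat two cases in parallel.

- **The case $\tau=0$.** Here $\Omega$ is a connected, locally compact, separable, metrizable space with more than one point. No metric is fixed. We write $A\perp B$ iff $A\cap B=\emptyset$, and *connected* has its topological meaning.
- **The case $\tau>0$.** Here $\Omega=\mathbb R^d$, and $A\perp B$ iff $\operatorname{dist}(A,B)\ge\tau$. A set is *connected* iff any two of its points are linked within it by finitely many steps shorter than $\tau$.

Let $\mathcal M$ be the set of finite Borel measures on $\Omega$, including zero, and let $P|_U:=P(\cdot\cap U)$. We consider maps $c$ that assign to each $P\in\mathcal M$ a possibly empty family $c(P)$ of non-empty sets, called its clusters.

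**Axiom 1 (Clustering).** The clusters of $P$ are connected, pairwise $\perp$-separated subsets of $\operatorname{supp}P$. If $P\le P'$, then every cluster of $P$ is contained in a cluster of $P'$.

**Axiom 2 (Locality).** Let $x,y$ lie in a cluster of $P$ and let $\mathcal U$ be an open cover of $\Omega$. Then there are $U_1,\dots,U_k\in\mathcal U$ and $C_i\in c(P|_{U_i})$ such that the sets $D_i:=C_i\cap U_i$ satisfy $x\in D_1$, $y\in D_k$, and $D_i\not\perp D_{i+1}$ for $i<k$.

**Axiom 3 (Richness).** For all $x\in\Omega$, open $U\ni x$, and $\varepsilon>0$, there is an open $V\ni x$ with the following property. For each $y\in V$ there is a $Q\in\mathcal M$ of mass at most $\varepsilon$, with compact support in $U$, such that $x,y$ lie in a cluster of $Q$ and $c(\alpha Q)=\emptyset$ for some $\alpha>0$.

A map satisfying these axioms is a **clustering rule**. The members of $c(P/\lambda)$ are the clusters of $P$ at level $\lambda$. As $\lambda>0$ varies they form a forest, which does not change when $P$ is rescaled.

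Locality says that large clusters are assembled from small ones. Richness says that nearby points can be connected by a small measure whose levels are bounded. In contrast to Thomann et al. (2015), we prescribe the clusters of no particular measure. Example 10 explains how their Lebesgue and Hausdorff bases give clustering rules.

Let $L(P)$ be the union of the clusters of $P$. Locality with $x=y$ and the cover $\{U,\Omega\setminus\{x\}\}$, together with monotonicity, gives
$$x\in L(P)\iff x\in L(P|_U)\qquad\text{for open }U\ni x. \tag{1}$$

**Definition 1.** The **merge level** $m_P(x,y)$ of $x\ne y$ is the supremum of all $\lambda>0$ for which some $C\in c(P/\lambda)$ satisfies $\{x\}\not\perp C$ and $\{y\}\not\perp C$, with $\sup\emptyset:=0$. Two rules are **equivalent** iff they have the same merge levels.

For $\tau=0$ the condition simply reads $x,y\in C$. Note that $m_{\alpha P}=\alpha m_P$.

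## 3 Learnable Clustering

We now define what it means to learn a rule, and then classify the rules that can be learned.

### 3.1 Learning the Order of Merges

**Definition 2.** An **algorithm** specifies, for all $n$ and all distinct $x,y,z$, a Borel set $E_n(x,y,z)\subset\Omega^n$ disjoint from $E_n(x,z,y)$. On these samples it answers that $x$ merges with $y$ before it merges with $z$. It **learns** $c$ iff, for every probability measure $P$,
$$m_P(x,y)>m_P(x,z)\implies P^n(E_n(x,y,z))\to1 .$$
It learns $c$ **robustly** iff the same holds for the interiors of the sets $E_n(x,y,z)$.

This is a three-point version of Hartigan's consistency. The algorithm need not estimate levels, recognize ties, or converge at any rate. Robustness asks that the correct answer survives a sufficiently small perturbation of the data, whose size may depend on the sample.

If estimators $\hat m_n(x,y)$ are continuous in the sample and always converge in probability to $m_P(x,y)\in[0,\infty]$, then comparing them learns $c$ robustly.

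### 3.2 Single Linkage

Let $\rho$ be a metric and $\mathcal H^1$ its one-dimensional Hausdorff measure. By an *arc* we mean a rectifiable simple arc. We write $\ell_\Gamma:=\mathcal H^1|_\Gamma$ for its length measure.

**Definition 3.** Call $x\neq y$ related iff some arc $\Gamma$ from $x$ to $y$ satisfies $\ell_\Gamma\le P$. The **filament rule** $c^\rho$ assigns to $P$ the classes of this relation that have more than one point. Its merge levels are
$$m^\rho_P(x,y)=\sup\{\lambda>0:\ \lambda\ell_\Gamma\le P\text{ for some arc }\Gamma\text{ from }x\text{ to }y\}.$$

Together with equality this is an equivalence relation, because the union of two intersecting arcs contains an arc between any two of its points.

Given a sample $X_1,\dots,X_n$, let $u_n(x,y)$ be the single linkage distance. It is the least $r$ such that one can pass from $x$ to $y$ by steps of length at most $r$, with all intermediate points in the sample. For $x\ne y$ put
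$$\hat m_n(x,y):=\frac{\log n}{n\,u_n(x,y)} .$$

**Theorem 4.** *Let $X_1,X_2,\dots$ be independent samples from any Borel probability measure $P$ on a complete separable metric space. Then, on a single event of probability one:*

*(a) For all $\lambda>\lambda'>0$ and all sufficiently large $n$, every pair $x\ne y$ with $m^\rho_P(x,y)\ge\lambda$ satisfies $\hat m_n(x,y)\ge\lambda'$.*

*(b) Whenever $x_n\to x$ and $y_n\to y\ne x$, we have $\limsup_n\hat m_n(x_n,y_n)\le m^\rho_P(x,y)$.*

*In particular, $\hat m_n(x,y)\to m_P^\rho(x,y)$ for all $x\ne y$.*

**Corollary 5.** *Almost surely, the sample points of any two distinct members of $c^\rho(P/\lambda)$ eventually lie in two disjoint single linkage clusters. If $P$ is not a point mass, the longest edge $M_n$ of the minimal spanning tree satisfies*
$$\frac{\log n}{nM_n}\to\inf\{m_P^\rho(x,y):x,y\in\operatorname{supp}P,\ x\ne y\}\quad\text{almost surely.}$$

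On the line, $m_P^\rho(x,y)$ is the essential infimum over $[x,y]$ of the density of the absolutely continuous part of $P$. So Corollary 5 extends Hartigan's one-dimensional theorem to all measures on all complete separable metric spaces.

### 3.3 Connected Clusters

Let $\tau=0$. We say that $P$ **joins** $x$ and $y$ iff $x=y$ or both lie in one cluster of $P$. Define
$$\rho_c(x,y):=\inf\{P(\Omega):P\text{ joins }x\text{ and }y\}.$$
Recall that in a length metric, the distance of two points is the infimum of the lengths of paths between them.

**Theorem 6.** *Let $\tau=0$.*

*(a) If a clustering rule $c$ is learnable, then $\rho:=\rho_c$ is a length metric inducing the topology of $\Omega$, and $m_P\le m^\rho_P$ for all $P$.*

*(b) If $c$ is robustly learnable, then it is equivalent to $c^\rho$.*

*(c) Conversely, let $\rho$ be a complete length metric inducing the topology. Then $c^\rho$ is a clustering rule with $\rho_{c^\rho}=\rho$, and single linkage learns it robustly.*

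*In particular, for compact $\Omega$ the map $c\mapsto\rho_c$ is a bijection from the robustly learnable rules, up to equivalence, onto the length metrics inducing the topology.*

The proof of (a) uses correct answers only for triples of atoms of $P$. Hence (a) also applies to algorithms that cluster just the sample points.

### 3.4 Density Based Clustering

Let $\tau>0$ and define
$$\mu_c(B):=\sup\{P(B):c(P)=\emptyset\}.$$
For a Borel measure $\mu$, let $L^\mu(P)$ be the set of points that have no neighbourhood $U$ with $P|_U\le\mu$. The **density rule** $c^\mu$ assigns to $P$ the $\tau$-connected components of $L^\mu(P)$. We denote its merge levels by $m^\mu_P$.

If $\mu$ is locally finite and $dP=f\,d\mu$, then $L^\mu(P/\lambda)=\operatorname{supp}\mu|_{\{f>\lambda\}}$. Up to the strict inequality, this is the level set used by Steinwart (2015).

**Theorem 7.** *Let $\tau>0$.*

*(a) For every clustering rule $c$, the set function $\mu:=\mu_c$ is a Borel measure that is positive on non-empty open sets. If $c$ is robustly learnable, then $c$ is equivalent to $c^\mu$, and $\mu$ is finite near every $z$ with $\mu(\{z\})=0$.*

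*(b) Conversely, if $\mu$ is locally finite with full support, then $c^\mu$ is a robustly learnable clustering rule with $\mu_{c^\mu}=\mu$.*

*In particular, the robustly learnable rules for which every non-zero point mass has a cluster correspond, up to equivalence, bijectively to the non-atomic, locally finite measures of full support.*

We do not claim converses for incomplete metrics or for measures that fail to be locally finite. Neither occurs in the presence of Euclidean symmetry.

**Corollary 8.** *Let $\Omega=\mathbb R^d$ and $\tau\ge0$. Up to equivalence and a constant factor in the levels, exactly one robustly learnable clustering rule commutes with isometries. For $\tau=0$ it is the Euclidean filament rule. For $\tau>0$ it is the Lebesgue density rule.*

## 4 Examples

**Example 9 (The density cluster tree).** Let $\Omega=\mathbb R^d$, $d\ge2$, and $\tau=0$. Consider any rule that gives the usual merge levels for smooth, compactly supported densities. A bump function on a thin tube around a segment shows that $\rho_c=0$. So the rule is not learnable, however it treats other measures. The known consistency theorems avoid this obstruction by restricting the distribution.

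**Example 10 (Hausdorff measures).** Let $\Omega=\mathbb R^d$, $d\ge2$, and $s\in\{1,\dots,d\}$. Call a bi-Lipschitz image $A$ of $[0,1]^s$ a *piece* of $P$ iff $\mathcal H^s|_A\le P$. Two pieces are adjacent iff they are not $\perp$-separated. Let $c_s(P)$ consist of the unions over the components of this graph. These are the building blocks of Thomann et al. (2015, Section 4.3). For $\tau=0$, the forest that $c_s$ assigns to one of their simple measures is its representing forest.

Each $c_s$ is a clustering rule, and none is robustly learnable. The theorems also show which of them can be repaired.

- For $\tau=0$ and $s\ge2$, no algorithm learns $c_s$, robustly or not.
- For $\tau=0$ and $s=1$, admitting all rectifiable arcs as pieces gives the filament rule.
- For $\tau>0$ and $s=d$, the density rule of $\mathcal H^d$ has the same merge levels as $c_d$ on all lower semicontinuous densities.

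**Example 11 (Robustness is needed).** On $\Omega=[-1,1]$, modify the Euclidean filament rule by allowing arcs that contain $0$ only if $P(\{0\})>0$. This is a clustering rule with $\rho_c(x,y)=|x-y|$. To learn it, use single linkage, but set $\hat m_n(x,y)=0$ if $0\in[x,y]$ and $0$ has not been sampled. The rule is not equivalent to $c^{\rho_c}$. Hence robustness cannot be dropped from Theorem 6(b).

## 5 Proofs

### 5.1 Proofs for Section 3

All negative results rest on the next lemma. It uses two reference points because an algorithm may do anything in case of a tie.

**Lemma 12.** *Let $a,b,e_1,e_2$ be distinct points and $\mathcal F\subset\mathcal M\setminus\{0\}$ be non-empty and closed in total variation. Assume that $m_P(b,e_2)<m_P(b,e_1)$ for all $P\in\mathcal F$, and that each of the conditions*
$$m_P(b,a)>m_P(b,e_1),\qquad m_P(b,a)<m_P(b,e_2)$$
*holds on a dense subset of $\mathcal F$. Then $c$ is not learnable.*

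*If instead the measures in $\mathcal F$ live on a fixed compact set, and "closed" and "dense" refer to the weak topology, then $c$ is not robustly learnable.*

**Proof of Lemma 12:** Suppose that an algorithm learns $c$. Write $\bar P:=P/P(\Omega)$ and
$$p_{n,i}(P):=\bar P^n(E_n(b,a,e_i)),\qquad q_{n,i}(P):=\bar P^n(E_n(b,e_i,a)).$$
In the robust case we use the interiors of these sets. In both cases $\mathcal F$ is completely metrizable, the functions are lower semicontinuous, and $p_{n,i}+q_{n,i}\le1$.

For all $N$ and $i$, the sets $\bigcup_{n\ge N}\{p_{n,i}>2/3\}$ and $\bigcup_{n\ge N}\{q_{n,i}>2/3\}$ are open and dense in $\mathcal F$. By Baire's theorem some $P$ lies in all of them. Then neither $p_{n,i}(P)$ nor $q_{n,i}(P)$ tends to one. This forces $m_P(b,a)=m_P(b,e_i)$ for both $i$, a contradiction. ∎

#### 5.1.1 Proof of Theorem 4

Here $\Omega$ is any complete separable metric space. We write $B(x,r)$ for closed balls and $A^r$ for closed neighbourhoods.

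We use two standard facts (Ambrosio and Tilli, 2004, Chapter 4). The length measure of an arc is the image of Lebesgue measure under its arc length parametrization. The image of a 1-Lipschitz path $\gamma$ from $x$ to $y\ne x$ contains an arc $\Gamma$ from $x$ to $y$ with $\ell_\Gamma\le\gamma_\#\mathrm{Leb}$.

A *chain* is a finite sequence of points, its *mesh* is its longest step, and a *block* is a run of consecutive terms. Let $w(Z,F)$ be the largest distance between the end points of a block of $Z$ contained in $F$, or zero if there is no such block.

**Lemma 13.** *Let $P$ be a finite measure and $Z_j$ be chains whose meshes tend to zero and whose first and last points tend to $x$ and $y\ne x$. Assume that*
$$\limsup_j w(Z_j,F)\le P(F)\qquad\text{for all closed }F. \tag{2}$$
*Then there is an arc $\Gamma$ from $x$ to $y$ with $\ell_\Gamma\le P$.*

**Proof of Lemma 13:** *Compactness.* For $r>0$ choose a compact $K\ni x$ with $P(\Omega\setminus K)<r$. By (2) for $F=\{\rho(\cdot,K)\ge r\}$, we have $Z_j\subset K^{3r}$ for large $j$. Hence the union of all the chains is totally bounded, and its closure $X$ is compact.

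*Disjoint blocks.* Fix $\delta<\min\{1/3,\rho(x,y)/2\}$, put $\eta:=\delta^2$, and let $j$ be so large that the mesh is below $\eta$. Let $a_1$ be the first term of $Z_j$.

Given $a_k$, let $S_k$ be the block from $a_k$ to the first later term at distance at least $\delta$ from $a_k$. Let $a_{k+1}$ be the successor of the last term of $Z_j$ that lies within $\eta$ of $S_k$. Stop when one of these terms does not exist.

For large $j$ this gives blocks $S_1,\dots,S_N$ with $N\ge1$ and mutual distances greater than $\eta$. They satisfy
$$S_k\subset B(a_k,2\delta),\qquad \rho(a_k,a_{k+1})\le\delta+3\eta, \tag{3}$$
and the last term of $Z_j$ is within $2\delta+3\eta\le3\delta$ of $a_N$.

Since $X$ is compact, $N$ is bounded in $j$. Along a subsequence $N$ is constant, the $a_k$ converge, and the $S_k$ converge in the Hausdorff metric. We use the same letters for the limits. The limit sets are compact and disjoint, and they satisfy (3).

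For each $r>0$, the set $S_k^r$ eventually contains a block with end points at distance at least $\delta$. So (2) gives $P(S_k)\ge\delta$. In particular $N\delta\le P(\Omega)$.

*The limit path.* Define $\gamma_\delta:[0,P(\Omega)]\to X$ to be $a_k$ on $[(k-1)\delta,k\delta)$ and $a_N$ from $N\delta$ on. By (3),
$$\rho(\gamma_\delta(s),\gamma_\delta(t))\le(1+3\delta)(|s-t|+\delta).$$
The Arzelà–Ascoli argument gives a sequence $\delta\to0$ along which $N\delta\to T$ and $\gamma_\delta$ converges uniformly to a 1-Lipschitz $\gamma$. We have $\gamma(0)=x$ and $\gamma(T)=y$. For bounded Lipschitz $\varphi\ge0$,
$$\int_0^{N\delta}\varphi(\gamma_\delta(t))\,dt\le\sum_kP(S_k)\varphi(a_k)\le\int\varphi\,dP+2\delta\operatorname{Lip}(\varphi)P(\Omega).$$
Thus $\gamma_\#(\mathrm{Leb}|_{[0,T]})\le P$, and the image of $\gamma$ contains the required arc. ∎

**Lemma 14.** *For $x\ne y$, the map $P\mapsto m^\rho_P(x,y)$ is finite and weakly upper semicontinuous. If its value is positive, the supremum defining it is attained.*

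**Proof of Lemma 14:** Clearly $m_P^\rho(x,y)\le P(\Omega)/\rho(x,y)$. Let $P_j\to P$ weakly, $\lambda_j\to\lambda>0$, and $\lambda_j\ell_{\Gamma_j}\le P_j$ for arcs from $x$ to $y$. Let $Z_j$ divide $\Gamma_j$ into subarcs of length at most $1/j$. Then $w(Z_j,F)\le P_j(F^{1/j})/\lambda_j$. The portmanteau theorem gives (2) for $P/\lambda$, and Lemma 13 yields an arc with $\lambda\ell_\Gamma\le P$. Both assertions follow. ∎

**Proof of Theorem 4:** *(a).* Fix rational $\lambda>0$ and $\kappa\in(0,1)$. Let $H_r$ be the set of $z$ with $P(B(z,s))\ge2\lambda s$ for all $s\le r$. Let $Y_r\subset H_r$ be maximal with mutual distances greater than $2\kappa r$. Then $|Y_r|\le(2\lambda\kappa r)^{-1}$.

Put $r_n:=(1+\kappa)\log n/(2\lambda n)$. The probability that some $B(z,r_n)$ with $z\in Y_{r_n}$ misses $X_1,\dots,X_n$ is at most
$$(2\lambda\kappa r_n)^{-1}e^{-2\lambda nr_n}=O(n^{-\kappa}).$$
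This is summable along $n_j:=\lceil(1+\kappa)^j\rceil$. So almost surely, for large $j$ and $r:=r_{n_j}$, each point of $H_r$ is within $(1+2\kappa)r$ of one of the first $n_j$ samples.

Let $\lambda\ell_\Gamma\le P$ for an arc from $x$ to $y$ with arc length parametrization $\gamma:[0,T]\to\Omega$. If $T\le2r$, then $\rho(x,y)\le2r$. Otherwise $\gamma([r,T-r])\subset H_r$. We then divide $[r,T-r]$ into steps of at most $\kappa r$ and replace each division point by a nearby sample. In both cases $u_{n_j}(x,y)\le(2+5\kappa)r$.

Since $u_n$ decreases in $n$, we obtain $u_n(x,y)\le(1+O(\kappa))\log n/(\lambda n)$ for all large $n$, uniformly over such arcs. As $\lambda$ and $\kappa$ were arbitrary rationals, (a) follows.

*(b).* Let $\mathcal G$ consist of the complements of finite unions from a countable base of the topology. Every closed set is a decreasing intersection of members of $\mathcal G$.

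Fix $G\in\mathcal G$ and rationals $\lambda,w>0$ with $P(G)<\lambda w$, and now put $r_n:=\log n/(\lambda n)$. For $i\le n$ consider the disjoint shells
$$\{z\in G:(l-1)r_n<\rho(X_i,z)\le lr_n\},\qquad 1\le l\le\lfloor w/r_n\rfloor .$$
Choose $\theta<1$ with $P(G)<\theta\lambda w$. At most $P(G)/(\theta\lambda r_n)$ shells have mass above $\theta\lambda r_n$. Hence, for large $n$, at least $\beta/r_n$ shells have mass at most $\theta\log n/n$, where $\beta>0$ does not depend on $X_i$.

Given $X_i$, each of these light shells is empty with probability at least $n^{-\theta+o(1)}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the probability that several disjoint sets are all occupied is at most the product of the individual probabilities. Therefore the probability that all shells are occupied for some $i\le n$ is at most
$$n\exp\big(-n^{1-\theta+o(1)}\big),$$
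which is summable.

A chain of sample points in $G$, with mesh at most $r_n$ and end points at distance at least $w$, occupies all shells around its first point. Thus almost surely, for all $G,\lambda,w$ as above, no such chain exists for large $n$.

On this event, suppose that $\hat m_n(x_n,y_n)\ge\lambda$ along a subsequence, with $\lambda$ rational. The sample points of the chains realizing $u_n(x_n,y_n)$ then satisfy (2) for $P/\lambda$. Lemma 13 gives $m^\rho_P(x,y)\ge\lambda$. ∎

**Proof of Corollary 5:** Pick $x$ and $y$ in the two clusters. By Lemma 14 there is a $\lambda'$ with $m_P^\rho(x,y)<\lambda'<\lambda$. At radius $\log n/(\lambda'n)$, part (a) eventually links all points within each cluster, while part (b) shows that $x$ and $y$ are not linked. This proves the first assertion.

For the second, recall that $M_n=\max_{i,j}u_n(X_i,X_j)$. Part (a) bounds the lower limit. Part (b), applied to sample points converging to given $x\ne y$ in the support, bounds the upper limit. ∎

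#### 5.1.2 Proof of Theorem 6

We write $\rho:=\rho_c$. Adding measures gives the triangle inequality. By Richness and the connectedness of $\Omega$, the function $\rho$ is a finite, continuous pseudometric. Locality takes the following form.

**(L)** If $P$ joins $x,y$ and $\mathcal U$ is an open cover, there is a chain $x=x_0,\dots,x_k=y$ with *labels* $U_i\in\mathcal U$ such that $x_{i-1},x_i\in U_i$ are joined by $P|_{U_i}$.

A connected set that contains $p$ and another point meets every punctured neighbourhood of $p$. Together with (1) this gives:

**(I)** If $U\ni p$ is open and $c(P|_{U\setminus\{p\}})=\emptyset$, then $P$ joins $p$ to no other point.

**Lemma 15.** *If $c$ is learnable, then $\rho(x,y)>0$ for all $x\ne y$.*

**Proof of Lemma 15:** Suppose $\rho(x,y)=0$. By Richness there are a point $e_2\ne x$, a measure $Q$ joining $x$ and $e_2$, and a $T>1$ with $c(Q/T)=\emptyset$. Choose open sets $O,U$ and a compact $K$ with
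$$x\in O,\qquad \overline O\subset U,\qquad \overline U\subset\operatorname{int}K,\qquad y,e_2\notin K.$$

*Cheap connections inside $K$.* Apply (L), with the cover $\{U,\Omega\setminus\overline O\}$, to a measure of mass below $1/j$ that joins $x$ and $y$. All steps up to the first point $x_j\notin\overline O$ have label $U$. So the restriction of the measure to $U$ joins $x$ and $x_j$.

Let $x'\in\overline U\setminus O$ be an accumulation point of $(x_j)$. By Richness at $x'$, the points $x$ and $x'$ are joined by measures on $K$ of arbitrarily small mass.

*A connection to $e_2$ that avoids $x$ or $x'$.* Take disjoint open neighbourhoods $U_x,U_{x'}\subset K$ of $x,x'$, and let $V_x\subset U_x$ and $V_{x'}\subset U_{x'}$ be given by Richness. Let $W$ be the complement of two closed neighbourhoods of $x,x'$ contained in $V_x,V_{x'}$.

Apply (L) to $Q$ and the cover $\{V_x,V_{x'},W\}$, going from $e_2$ to $x$. The first label other than $W$ is $V_b$ for some $b\in\{x,x'\}$. Call the other of the two points $a$. Then $Q|_W$ joins $e_2$ to a point of $V_b$. Adding a measure supported in $U_b$, we obtain an $S$ that joins $b$ and $e_2$, vanishes near $a$, and satisfies $S\le Q$ outside $K$.

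*A second reference point.* Let $N$ be a closed neighbourhood of $e_2$, and let $N'\supset N$ be open and disjoint from $K$. Apply (L) to $S$ and $\{N',\Omega\setminus N\}$, going from $b$ to $e_2$. Let $e_1$ be the first point of the chain in $N'$. Then $e_1\notin N$, and $S|_{\Omega\setminus N}$ joins $b$ and $e_1$.

Let $\mathcal F$ consist of all measures
$$P=S|_{\Omega\setminus N}+\tfrac1{2T}S|_N+\delta_a+\delta_b+\delta_{e_1}+\delta_{e_2}+R,\qquad R\in\mathcal M,\ \operatorname{supp}R\subset K .$$
This set is closed in total variation. We have $P\le Q$ on a punctured neighbourhood of $e_1$, and $P\le Q/(2T)$ on one of $e_2$. By monotonicity and (I),
$$\tfrac1{2T}\le m_P(b,e_2)\le\tfrac12<1\le m_P(b,e_1)\le T .$$
Adding $2T$ times a cheap connection to $R$ gives $m_P(b,a)\ge2T$. Deleting $R$ on a small punctured neighbourhood of $a$ gives $m_P(b,a)=0$ by (I). Both changes can be made arbitrarily small in total variation. By Lemma 12, $c$ is not learnable. ∎

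**Lemma 16.** *Assume that $\rho$ is a metric.*

*(a) It induces the topology of $\Omega$.*

*(b) If $P$ joins $x\ne y$, then $\ell_\Gamma\le P$ for some arc $\Gamma$ from $x$ to $y$.*

*(c) For every arc $\Gamma$ and open $G\supset\Gamma$, the measure $\ell_\Gamma$ is a weak limit of measures that have compact support in $G$ and join the end points of $\Gamma$.*

**Proof of Lemma 16:** *(a).* Let $U\ni x$ be open and relatively compact. A cluster that contains $x$ and leaves $U$ meets the compact set $\partial U$, on which $\rho(x,\cdot)$ is bounded away from zero. So $U$ contains a ball around $x$. Since $\rho$ is continuous, the topologies agree.

*(b).* By (L) with a cover by relatively compact sets, we may assume that $\operatorname{supp}P$ is compact. Apply (L) to a cover by sets of diameter at most $1/j$ and delete trivial steps. This gives a chain $Z_j$ in $\operatorname{supp}P$.

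The end points of a block in a closed set $F$ are joined by $P|_{F^{1/j}}$. The definition of $\rho$ therefore gives $w(Z_j,F)\le P(F^{1/j})$. Now apply Lemma 13 in the space $\operatorname{supp}P$.

*(c).* Let $0<\rho(p,q)<r$ and take a measure of mass below $r$ that joins $p$ and $q$. Apply (L) to a cover by relatively compact sets of diameter below $r$. All points of the chain are within $r$ of $p$. Restrict the measure to the union of the labels and scale it up. We obtain a measure of mass $r$, with compact support in $B(p,2r)$, that joins $p$ and $q$.

Now cut $\Gamma$ into $j$ subarcs of equal length $l$. Use this construction with $r=(1+1/j)l$ on each of them, add the results, and let $j\to\infty$. ∎

**Proof of Theorem 6:** *(a).* Lemmas 15 and 16 show that $\rho$ induces the topology and that $m_P\le m_P^\rho$. The arc in Lemma 16(b) has length at most $P(\Omega)$, so $\rho$ is a length metric.

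*(b).* Fix $\theta\in(0,1)$. We claim that for every arc $\Gamma$, the measure $\ell_\Gamma/\theta$ joins each end point of $\Gamma$ to some other point.

The claim suffices. Clusters of $\ell_\Gamma/\theta$ are connected subsets of $\Gamma$. Applying the claim to the subarcs on either side of a point shows that this point is joined to a whole neighbourhood in $\Gamma$. Hence $\Gamma$ is a single cluster. This gives $m_P\ge\theta m^\rho_P$, and we let $\theta\to1$.

Suppose that the claim fails for the end point $a=\gamma(0)$ of an arc with arc length parametrization $\gamma:[0,3h]\to\Omega$. Write $\ell_I:=\ell_{\gamma(I)}$, and put
$$b:=\gamma(h),\qquad e_1:=\gamma(2h),\qquad e_2:=\gamma(3h).$$
We work with measures on a compact neighbourhood $K$ of $\Gamma$, in the weak topology. Choose $\theta<t_2<t_1<1$ and let
$$\nu:=\ell_{[0,h]}+t_1\ell_{[h,2h]}+t_2\ell_{[2h,3h]} .$$
Then $m^\rho_\nu(b,e_i)=t_i$. By Lemma 14 in $K$, there is an open neighbourhood $\mathcal N$ of $\nu$ on whose closure $m^\rho_P(b,e_1)<1$ and $m^\rho_P(b,e_2)<t_1$.

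By Lemma 16(c) there is an $S$ with compact support in $K\setminus\{a\}$ such that $m_S(b,e_i)\ge t_i$ for both $i$ and $\ell_{[0,h]}+S\in\mathcal N$.

Let $\mathcal B$ consist of all measures $\ell_{[0,s]}+S+R$, where $0<s\le h$ and $R$ has compact support in $K\setminus\{a\}$ and joins $\gamma(s)$ and $b$. Let $\mathcal F$ be the closure of the non-empty set $\mathcal B\cap\mathcal N$. Every $P\in\mathcal F$ satisfies $P\ge S$. Together with part (a) this gives
$$t_2\le m_P(b,e_2)<t_1\le m_P(b,e_1)<1 .$$

Each $P\in\mathcal B$ satisfies $P\le\ell_\Gamma$ on an open $U\ni a$. By (L) with the cover $\{U,\Omega\setminus\{a\}\}$, the measure $P/\theta$ joins $a$ to no other point. Thus $m_P(b,a)\le\theta$ on a dense subset of $\mathcal F$.

For the other dense set, let $P=\ell_{[0,s]}+S+R\in\mathcal B\cap\mathcal N$. Take a small $s'\in(0,s)$. By Richness there is a measure $Q$ on $K$ of small mass that joins $a$ and $\gamma(s')$. By Lemma 16(c) there is an $R'$ close to $\ell_{[s',s]}$, with compact support in $K\setminus\{a\}$, that joins $\gamma(s')$ and $\gamma(s)$. Then
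$$P':=\ell_{[0,s']}+S+R+R'+Q$$
joins $a$ and $b$. It can be chosen arbitrarily close to $P$, and in particular in $\mathcal N$.

Moreover $P'\in\mathcal F$. Indeed, moving the mass of $Q$ near $a$ to a nearby point of $\Gamma\setminus\{a\}$ approximates $P'$ by members of $\mathcal B\cap\mathcal N$. So $m_P(b,a)\ge1$ also holds on a dense subset of $\mathcal F$. By Lemma 12 this contradicts robust learnability.

*(c).* Axiom 1 is clear, and Locality follows by subdividing an arc. For Richness take $Q=\ell_\Gamma$ for a short arc through $x$ and $y$, and note that $c^\rho(Q/2)=\emptyset$. The least mass joining two points is the infimum of the lengths of arcs between them, which is their distance. Finally, $u_n(x,y)$ is continuous in the sample, so Theorem 4 shows that single linkage learns $c^\rho$ robustly.

The bijection follows because $\rho_c(x,y)=\inf\{P(\Omega):m_P(x,y)>1\}$ depends only on the merge levels. ∎

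#### 5.1.3 Proof of Theorem 7

By Axiom 1, $m_P(x,y)$ is the supremum of the $\lambda$ for which there is a chain
$$x,z_1,\dots,z_k,y,\qquad k\ge1,\quad z_i\in L(P/\lambda), \tag{4}$$
with all steps shorter than $\tau$. Since these inequalities are strict, $L$ may be replaced by its closure.

Call $P$ *sparse* iff $c(P)=\emptyset$, and let $s(P):=\inf\{\lambda>0:P/\lambda\text{ is sparse}\}$. Minorants of sparse measures are sparse. By (1), so are finite sums of sparse measures with disjoint compact supports.

**Lemma 17.** *Let $c$ be robustly learnable, $\theta\in(0,1)$, and $\mathcal F$ be a non-empty, weakly closed set of measures on a ball $B(z,\tau/10)$. Then $\{s\le\theta\}$ and $\{s\ge1\}$ are not both dense in $\mathcal F$.*

**Proof of Lemma 17:** Take points $p_0,\dots,p_6$ in this order on a line, with spacing $3\tau/4$ and $p_1=z$. Let $B_i:=B(p_i,\tau/10)$. Points in two different balls are at distance below $\tau$ iff the balls are consecutive.

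Choose $\theta<t_2<t_1<1$. By Richness and rescaling there are measures $Q_3,Q_4,Q_5$ on $B_3,B_4,B_5$ with $s(Q_3)=s(Q_4)=t_1$ and $s(Q_5)=t_2$. For $R\in\mathcal F$ and $P:=R+Q_3+Q_4+Q_5$, we obtain from (1) and (4) that
$$m_P(p_2,p_0)=s(R),\qquad m_P(p_2,p_4)=t_1,\qquad m_P(p_2,p_6)=t_2 .$$
The assertion now follows from Lemma 12. ∎

**Proof of Theorem 7:** *(a).* As a setwise supremum of measures, $\mu$ is monotone and countably subadditive. Given two disjoint Borel sets, we can restrict two sparse measures to compact subsets of them and add the restrictions. Hence $\mu$ is also superadditive, and so it is a measure. By Richness it is positive on non-empty open sets. Sparse measures satisfy $P\le\mu$.

We need the following approximation. A finite $R\le\mu$ concentrated on a bounded Borel set $A$ is a weak limit of sparse measures with compact support in $A$. To see this, partition $A$ into finitely many Borel cells $Z$ of diameter at most $\varepsilon$. In each cell choose a sparse measure of mass $(1-\varepsilon)R(Z)$ with compact support in $Z$, and add these measures.

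Now let $c$ be robustly learnable. We claim that
$$P\le\theta\mu\text{ for some }\theta\in(0,1)\implies P\text{ is sparse}. \tag{5}$$
Suppose instead that $z\in L(P)$. Put $B:=B(z,\tau/10)$ and $\alpha:=P(\{z\})$. Let $\mathcal F$ be the weak closure of
$$\{\alpha\delta_z+\theta R:\ R\in\mathcal M,\ R\le\mu,\ R\text{ concentrated on }B\setminus\{z\}\}.$$
Replacing $R$ by $P/\theta$ on a small punctured ball around $z$ gives a nearby member of this set that agrees with $P$ near $z$. By (1), the set $\{s\ge1\}$ is dense in $\mathcal F$.

On the other hand, $R$ can be approximated by sparse measures $R'$ with compact support in $B\setminus\{z\}$. For $\lambda>\theta$ we have $\alpha=0$ or $\alpha/\lambda<\mu(\{z\})$, so $\alpha\delta_z/\lambda$ is sparse. Hence $s(\alpha\delta_z+\theta R')\le\theta$, and $\{s\le\theta\}$ is dense as well. This contradicts Lemma 17 and proves (5).

If $x\in L^\mu(P)$, then $P|_U$ is not sparse for any open $U\ni x$. Hence $L^\mu(P)\subset\overline{L(P)}$. Conversely, (5) and (1) give $L(P)\subset L^\mu(P/\theta)$ for all $\theta\in(0,1)$. By (4) we conclude that $m_P=m^\mu_P$.

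Finally, suppose that $\mu(\{z\})=0$ and that $\mu$ is infinite on all neighbourhoods of $z$. Let $\mathcal F$ be the weak closure of the measures $R/2$, where $R$ is sparse with compact support in $B(z,\tau/10)\setminus\{z\}$. These measures have $s\le1/2$.

Every punctured ball around $z$ carries compactly supported sparse measures of any prescribed mass. So $R/2+\varepsilon\delta_z\in\mathcal F$ for all $\varepsilon>0$. These measures have $s=\infty$, because no positive multiple of $\delta_z$ is sparse. This again contradicts Lemma 17.

*(b).* Axioms 1 and 2 follow from the definition of $L^\mu$. For Richness take a small open ball $V$ around $x$ and $Q=2\mu|_{V\setminus\{x\}}$. Moreover, $c^\mu(P)=\emptyset$ iff $P\le\mu$, so $\mu_{c^\mu}=\mu$.

For the estimator we use a smoothed histogram. Let $h:=n^{-1/(8d)}$, and let $P_n$ be the empirical measure. For $v\in h\mathbb Z^d$ define
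$$\varphi_v(x):=\prod_{i=1}^d\Big(1-\frac{|x_i-v_i|}{h}\Big)_+,\qquad \hat f_n(v):=\frac{P_n\varphi_v}{\mu\varphi_v+n^{-1/4}},$$
where $\nu\varphi:=\int\varphi\,d\nu$. The $\varphi_v$ form a partition of unity.

Let $\tilde m_n(x,y)$ be the supremum of the $\lambda>0$ for which there is a chain $x,v_1,\dots,v_k,y$ with $k\ge1$, all $\hat f_n(v_i)>\lambda$, and steps shorter than $\tau-2\sqrt d\,h$. This is continuous in the sample, since $\hat f_n(v)$ is so uniformly in $v$.

Fix $\lambda>0$. The variances of the $P_n\varphi_v$ sum to at most $1/n$. So with probability tending to one, $|P_n\varphi_v-P\varphi_v|\le\lambda n^{-1/4}$ for all $v$. On this event, $\hat f_n(v)>\lambda$ implies $P\varphi_v>\lambda\,\mu\varphi_v$, and hence $L^\mu(P/\lambda)$ has a point within $\sqrt d\,h$ of $v$. Thus $\tilde m_n(x,y)>\lambda$ implies $m^\mu_P(x,y)\ge\lambda$.

Conversely, let $m_P^\mu(x,y)>\lambda$ and take a chain (4). Arbitrarily close to each $z_i$ there is a compact $K_i$ with $P(K_i)>\lambda\mu(K_i)$. Sum over the $O(h^{-d})$ points $v$ for which $\varphi_v$ does not vanish on $K_i$. The numerators of $\hat f_n(v)$ sum to at least $P_n(K_i)$, which tends to $P(K_i)$. The denominators sum to at most $\mu(K_i)+o(1)$.

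So with probability tending to one, some $v$ near each $K_i$ has $\hat f_n(v)>\lambda$, and then $\tilde m_n(x,y)\ge\lambda$. Altogether $\tilde m_n(x,y)\to m^\mu_P(x,y)$ in probability.

For the bijection, note that $\mu_c$ is non-atomic iff no non-zero point mass is sparse. It depends only on the merge levels, because $s(P)=\sup_{x\ne y}m_P(x,y)$. ∎

**Proof of Corollary 8:** Let $\tau=0$. Invariance gives $\rho_c(x,y)=g(|x-y|)$ with $g$ continuous, and $g(kt)\le kg(t)$ for $k\in\mathbb N$. A path between two points at Euclidean distance $kt$ contains $k$ successive steps of Euclidean length $t$. Its $\rho_c$-length is therefore at least $kg(t)$. Since $\rho_c$ is a length metric, $g(kt)=kg(t)$, and so $g$ is linear. Now apply Theorem 6.

Let $\tau>0$. Then $\mu_c$ is translation invariant. If it had an atom, all points would be atoms of the same mass. By (5), all measures of small mass would then be sparse, contrary to Richness. So $\mu_c$ is locally finite by Theorem 7(a), and hence a positive multiple of Lebesgue measure. Now apply Theorem 7. ∎

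### 5.2 Proofs for Section 4

**Proof of Example 10:** Axiom 1 is clear, and Locality follows by subdividing the cubes. For Richness take $Q=\mathcal H^s|_A$ for a small $s$-dimensional box $A\ni x,y$. Then $Q/2$ has no piece.

Let $\tau=0$. A simple measure has the form $f\,d\mathcal H^s$ with $f=\sum_{A\in F}\alpha_A1_A$, where $F$ is a finite forest of connected finite unions of bi-Lipschitz cubes. The closed set $\{f\ge\lambda\}$ is a disjoint union of members of $F$, and these are the clusters at level $\lambda$. Every member of $F$ occurs in this way.

For $s\ge2$, thin boxes show that $\rho_{c_s}=0$, and Theorem 6(a) applies. For $s=1$, the metric $\rho_{c_1}$ is Euclidean. An arc $\Gamma$ with infinitely many cusps is not a finite union of bi-Lipschitz arcs. For $P=\ell_\Gamma$ its end points thus have merge level $0$ under $c_1$ and $1$ under the filament rule, and Theorem 6(b) applies.

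Let $\tau>0$. A point mass has no cluster under $c_s$, but has one at every level under the Lebesgue density rule. So Corollary 8 excludes robust learnability. Finally, let $\mu=\mathcal H^d$ and $dP=f\,d\mu$ with $f$ lower semicontinuous. For $\lambda'<\lambda$, the union $L$ of the clusters of $c_d$ satisfies
$$\{f>\lambda\}\subset L(P/\lambda)\subset L^\mu(P/\lambda')=\overline{\{f>\lambda'\}} .$$
By (4) the merge levels agree. ∎
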